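# The price of a learned one-hot distance: lower bounds on the categorical poll of CatMADS

Claude

*Autonomous unpublished manuscript*

## Abstract

CatMADS handles categorical variables by polling the $m$ nearest neighbors of the incumbent among $N$ categorical components. Its reference instance learns a weighted one-hot distance by cross-validating an inverse distance weighting (IDW) model on $p$ design points. This work shows that, when there are many categorical variables, the accuracy of the model conflicts with the mobility of the poll.

Consider $n$ binary variables, an independent uniform design and a fixed IDW exponent. The smallest possible ratio between the mean squared error of the model and the variance on which the poll can act is determined as $n\to\infty$. For $p=N^{\alpha}$ and $m=N^{\beta}$, it is an explicit positive constant if $\alpha+\beta<1$, and zero if $\alpha+\beta>1$. In the same setting, thresholds on $m$ are obtained for all monotone averaging rules, and for interactions in kriging on small designs.

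Finally, a mixed-variable problem is constructed on which the reference instance, with probability tending to one, achieves an arbitrarily small fraction of the possible decrease. This holds for subexponential designs with at least $(\ln n)^3$ points, and for all $m\le N^\beta$ with $\beta<1$ fixed. With the Hamming distance and $O(n)$ neighbors, every local minimum of this problem has the optimal categorical component.

## 1 Introduction

A local minimum in categorical variables is only as strong as the neighborhood that defines it. CatMADS, introduced by Audet, Diouane, Hallé-Hannan, Le Digabel and Tribes [1], derives this neighborhood from a distance. Its authors suggest that a distance adapted to the problem may allow fewer neighbors to be polled. They construct one by minimizing the prediction error of a model.

These two uses of a distance pull in opposite directions. A model predicts well when influential variables have large weights. A nearest-neighbor poll changes the variables with small weights first, and may never reach the others. This work quantifies the conflict.

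### Notation

Vectors are bold, and subscripts in parentheses list points. On $\{0,1\}^n$, addition modulo two is $\oplus$, and $\boldsymbol e_i$ is the $i$-th unit vector. The Walsh functions $\chi_S(\boldsymbol u)=(-1)^{\sum_{j\in S}u_j}$ are orthonormal for the uniform measure, whose $L^2$ norm is $\|\cdot\|$. Functions are expanded as $f=\sum_S f_S\chi_S$. The binary entropy in bits is $H$, and $H^{-1}$ takes values in $[0,1/2]$. Unless stated otherwise, limits are taken as $n\to\infty$.

Hoeffding's inequality is used in the following form. A sum of independent variables with ranges of lengths $c_j$ deviates from its mean by at least $t$, in a given direction, with probability at most $\exp(-2t^2/\sum_j c_j^2)$.

### 1.1 Scope

The problems considered are unconstrained:
$$\min\{f(\boldsymbol x):\boldsymbol x=(\boldsymbol u,\boldsymbol x^{\rm qnt})\in\mathcal X^{\rm cat}\times\mathcal X^{\rm qnt}\}.$$
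The component $\boldsymbol u$ contains $n$ categorical variables, and $N=|\mathcal X^{\rm cat}|$. The weighted one-hot distance of [1] has one weight $\theta_{j,c}>0$ for each category $c$ of each variable $j$. Its square is
$$\sum_{j:\,u_j\ne v_j}(\theta_{j,u_j}+\theta_{j,v_j}).\tag{1}$$

Sections 2 and 3 treat arbitrary objective functions of binary variables, without quantitative variables. Section 4 treats a specific problem, with any fixed number of categories and with quantitative variables.

### 1.2 Objectives, contributions and organization

The first objective is to find the exact trade-off for IDW (Theorem 1). For example, take the exponent two, a subexponential design and the rule $m=\sqrt N$ of [1]. If the poll can change every variable, then for every objective function and all weights,
$$\text{mean squared error}\ \ge\ (0.81-o(1))\operatorname{Var}f .$$
The exact constant is $(1+H^{-1}(1/2))^{-2}$. The obstruction disappears only when $pm$ reaches $N^{1-o(1)}$.

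The second objective is to determine how much other models can help. Suppose that $p\to\infty$ and $\ln p=o(n)$. The best monotone averaging rule needs $\ln m=\Theta(\sqrt{n/\ln p}\,\ln n)$ to learn the effect of a variable that the poll can change (Theorem 2). For kriging, an interaction of fixed order $k$ among such variables needs $\ln m=\Omega(np^{-1/k})$, provided that $p=o((n/\ln p)^{k/2})$. This bound is tight up to a logarithmic factor, and holds however the weights are fitted (Theorem 3).

The third objective is to show that the conflict can defeat the algorithm itself, including its empirical cross-validation and its Latin hypercube design (Theorem 4).

Sections 1.3 and 1.4 give the background, and Section 2 sets up the framework. The trade-offs are proved in Section 3, and the hard problem is analyzed in Section 4.

### 1.3 Essential concepts of CatMADS

For $m\ge1$, the neighborhood $\mathcal N(\boldsymbol u;m)$ consists of the $m+1$ components closest to $\boldsymbol u$, including $\boldsymbol u$. Ties are broken arbitrarily. The categorical poll evaluates these components at the quantitative component of the incumbent.

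The *reference instance* is Algorithm 2 of [1]. It evaluates a design of experiments (DoE), fits the weights once by three-fold cross-validation of an IDW model, and starts from the best point of the DoE. Its searches and quantitative polls keep the categorical component fixed, and its extended polls start from points of the categorical poll. Hence, after the DoE, only the categorical poll produces new categorical components.

### 1.4 Related work

User-defined neighborhoods were used with MADS in [4] and replaced by distance-induced ones in [1]. In [2], the distance comes from a Gaussian process fitted by maximum likelihood. For the one-hot kernel, this distance is an increasing function of (1), so its unconstrained neighborhoods belong to the family studied here. The library [3] also offers Wasserstein distances. The guarantees of these methods are relative to the neighborhoods. No earlier bound relating their size to the accuracy of the model appears to be available.

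Weighting variables by their influence is known to improve distance-based regression [6]. In high dimension, distances concentrate [7], and rotation-invariant kernels learn only low-degree polynomials [8, 9]. The bounds below are related to these effects, but they allow arbitrary weights. The only restriction on the weights comes from the poll.

The proofs borrow Walsh expansions and the argument behind the level-one inequality [10], Erdős's antichain bound [11], and the counting of sign patterns [12]. The converse part of Theorem 3 rests on a risk bound of Mourtada and Rosasco [13].

## 2 The general framework

In Sections 2 and 3, the domain is $\{0,1\}^n$, so that $N=2^n$. Expression (1) becomes $D(\boldsymbol u\oplus\boldsymbol v)$, where
$$D(\boldsymbol z)=\sum_{j=1}^n\theta_jz_j,\qquad \theta_j>0 .$$
The DoE consists of independent uniform points $\boldsymbol u_{(1)},\dots,\boldsymbol u_{(p)}$.

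### 2.1 Free and frozen variables

**Definition 1** (Free variable and pollable variance). Variable $i$ is *free* if $u_i\ne v_i$ for some $\boldsymbol u$ and some $\boldsymbol v\in\mathcal N(\boldsymbol u;m)$. Otherwise, it is *frozen*. For a uniform point $\boldsymbol U$, the *pollable variance* of $f$ is
$$V(f)=\mathbb E\operatorname{Var}\big(f(\boldsymbol U)\mid\text{frozen variables of }\boldsymbol U\big)=\sum_{S\text{ containing a free variable}}f_S^2 .$$

No sequence of polls changes a frozen variable. If every variable is free, then $V(f)=\operatorname{Var}f$.

**Lemma 1** (Small ball). *If variable $i$ is free, then at most $m$ vectors $\boldsymbol z$ satisfy $D(\boldsymbol z)<\theta_i$.*

*Proof.* Take $\boldsymbol u$ and $\boldsymbol v$ as in Definition 1. If $D(\boldsymbol z)<\theta_i$, then $\boldsymbol u\oplus\boldsymbol z$ is strictly closer to $\boldsymbol u$ than $\boldsymbol v$ is. It therefore belongs to $\mathcal N(\boldsymbol u;m)\setminus\{\boldsymbol v\}$. ∎

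### 2.2 Distance-based models

**Definition 2** (Monotone averaging rule). Let $D_a=D(\boldsymbol u\oplus\boldsymbol u_{(a)})$. A *monotone averaging rule* predicts $\hat f(\boldsymbol u)=\sum_a\omega_af(\boldsymbol u_{(a)})$, where:

- the $\omega_a$ are nonnegative functions of $(D_1,\dots,D_p)$ that sum to one;
- permuting the $D_a$ permutes the $\omega_a$;
- $\omega_a$ is nonincreasing in $D_a$.

The *risk* of a model is $R(f)=\mathbb E\|f-\hat f\|^2$, where the expectation is over the DoE.

The risk is the quantity that cross-validation estimates. IDW [5] with exponent $q>0$ is the rule $\omega_a\propto D_a^{-q/2}$. If some $D_a$ vanish, it averages the corresponding values. The exponent is not specified in [1], so any fixed $q$ is allowed here. Nearest-neighbor averages and smoothers with a decreasing kernel are other examples.

For a given rule, define
$$\pi(\boldsymbol z)=\frac pN\,\mathbb E\big[\omega_1\mid \boldsymbol u_{(1)}=\boldsymbol u\oplus\boldsymbol z\big],\qquad L_i=\sum_{\boldsymbol z:\,z_i=0}\big(\pi(\boldsymbol z)-\pi(\boldsymbol z\oplus\boldsymbol e_i)\big).$$
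The number $\pi(\boldsymbol z)$ is the expected total weight placed on $\boldsymbol u\oplus\boldsymbol z$. Thus $\pi$ is a probability distribution that does not depend on $\boldsymbol u$. It is a nonincreasing function of $D(\boldsymbol z)$, and $\pi\le p/N$. In particular, $0\le L_i\le1$.

**Lemma 2** (Bias). *Every monotone averaging rule satisfies $R(f)\ge(1-\max_{i\text{ free}}L_i)^2\,V(f)$.*

*Proof.* Let $L_S=\sum_{\boldsymbol z}\pi(\boldsymbol z)\chi_S(\boldsymbol z)$. The mean prediction is
$$\mathbb E\hat f(\boldsymbol u)=\sum_{\boldsymbol z}\pi(\boldsymbol z)f(\boldsymbol u\oplus\boldsymbol z)=\sum_SL_Sf_S\chi_S(\boldsymbol u).$$
Jensen's inequality gives $R(f)\ge\sum_S(1-L_S)^2f_S^2$. For $i\in S$,
$$L_S=\sum_{\boldsymbol z:\,z_i=0}\chi_S(\boldsymbol z)\big(\pi(\boldsymbol z)-\pi(\boldsymbol z\oplus\boldsymbol e_i)\big)\le L_i,$$
because every difference is nonnegative. Keeping only the sets that contain a free variable proves the lemma. ∎

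## 3 Analysis of the trade-off

The analysis has three parts. IDW is treated first, then all monotone averaging rules, and finally kriging.

### 3.1 Inverse distance weighting

Let $\rho_n(p,m)$ be the infimum of $R(f)/V(f)$ for IDW. It is taken over all weights, all ways of breaking ties, and all $f$ with $V(f)>0$.

**Theorem 1** (Exact trade-off for IDW). *Fix $q>0$ and $\alpha,\beta\in[0,1)$. Suppose that $p\to\infty$, $(\log_2p)/n\to\alpha$ and $(\log_2m)/n\to\beta$.*

*i) If $\alpha+\beta<1$, then*
$$\rho_n(p,m)\to\rho_\star:=\frac{4}{\big(1+(1+2\delta)^{q/2}\big)^2},\qquad\text{where }\ \delta=H^{-1}\Big(\frac{\beta}{1-\alpha}\Big).$$

*ii) If $\alpha+\beta>1$, then $\rho_n(p,m)\to0$.*

*Proof.* **Lower bound in i).** Fix $s\in(2\delta,1)$, and then $\epsilon\in(0,1)$ such that
$$(1-\alpha-2\epsilon)\,H\Big(\frac{s}{2+2\epsilon}\Big)>\beta.\tag{2}$$
Let $i$ be free, and set $T=\theta_i/s$ and $B=\{\boldsymbol z:D(\boldsymbol z)<T\}$. The main step is to show that $\pi(B)=o(1)$, uniformly in the weights and in $i$.

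For IDW, $\omega_1=w/(w+w')$, where $w=D_1^{-q/2}$ and $w'\in[0,\infty]$ depends only on the other points. Hence
$$\pi(\boldsymbol z)\le\big(D(\boldsymbol z')/D(\boldsymbol z)\big)^{q/2}\,\pi(\boldsymbol z')\qquad\text{whenever }0<D(\boldsymbol z)\le D(\boldsymbol z').\tag{3}$$

Let $J=\{j:\theta_j<T\}$, and let $Q$ be the set of vectors supported on $J$. Then $B\subseteq Q$. If $|J|\le(1-\alpha-\epsilon)n$, then $\pi(B)\le p2^{|J|}/N=o(1)$. Suppose therefore that $|J|>(1-\alpha-\epsilon)n$.

Obtain $J'$ by removing from $J$ its $\lceil\epsilon n\rceil$ heaviest variables. For large $n$,
$$\sum_{j\in J'}\theta_j>(2+\epsilon)T.\tag{4}$$
Indeed, if (4) fails, a uniformly random subset of $J'$ of size $\lfloor s|J'|/(2+2\epsilon)\rfloor$ has mean weight at most $\theta_i(2+\epsilon)/(2+2\epsilon)$. By Markov's inequality, a fraction at least $\epsilon/(2+2\epsilon)$ of these subsets have weight below $\theta_i$. Lemma 1 then gives $\log_2m\ge|J'|H(s/(2+2\epsilon))-o(n)$, which contradicts (2).

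Let $\bar\theta$ be the largest weight in $J'$. Set $\theta_j'=\min(\theta_j,\bar\theta)$ and $\Theta=\sum_{j\in J}\theta'_j$. Then
$$\Theta>(2+\epsilon)T,\qquad\Theta\ge\epsilon n\bar\theta,\qquad\sum_{j\in J}(\theta_j')^2\le\bar\theta\,\Theta .$$
Every $\boldsymbol z\in B$ satisfies $\sum_{j\in J}\theta_j'z_j<\Theta/(2+\epsilon)$, whereas the mean of this sum over $Q$ is $\Theta/2$. Hoeffding's inequality yields $|B|\le e^{-\epsilon^3n/18}|Q|$.

Now consider $\boldsymbol z$ with $D(\boldsymbol z)\ge\theta_i$. Every $\boldsymbol z'\in Q$ has $D(\boldsymbol z')\le nT$, so (3) and monotonicity give $\pi(\boldsymbol z)\le(n/s)^{q/2}\pi(\boldsymbol z')$. Averaging over $\boldsymbol z'\in Q$ gives $\pi(\boldsymbol z)\le(n/s)^{q/2}/|Q|$. By Lemma 1, at most $m$ vectors are not covered by this estimate. Therefore
$$\pi(B)\le \frac{pm}{N}+(n/s)^{q/2}e^{-\epsilon^3n/18}=o(1).$$

Finally, set $A=(1+s)^{q/2}$. If $\boldsymbol z\notin B$ and $z_i=0$, then (3) gives $\pi(\boldsymbol z)\le A\,\pi(\boldsymbol z\oplus\boldsymbol e_i)$. Equivalently,
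$$\pi(\boldsymbol z)-\pi(\boldsymbol z\oplus\boldsymbol e_i)\le\frac{A-1}{A+1}\big(\pi(\boldsymbol z)+\pi(\boldsymbol z\oplus\boldsymbol e_i)\big).$$
Summing gives $L_i\le(A-1)/(A+1)+\pi(B)$. By Lemma 2, $\liminf\rho_n\ge4/(1+A)^2$. Letting $s$ decrease to $2\delta$ proves the lower bound.

**Upper bound in i).** Fix $\delta'\in[0,\delta)$, or $\delta'=0$ if $\delta=0$. Set
$$k=\big\lfloor\log_2p-\sqrt{\log_2p}\big\rfloor,\qquad n'=n-k-1,\qquad r=\lfloor\delta'n'\rfloor .$$
Give variable 1 the weight $r+1/2$. Give $k$ other variables a weight $M>n$, and the remaining $n'$ variables the weight 1. At most $2^{n'H(\delta')}+1$ vectors have $D\le\theta_1$, and this number is at most $m+1$ for large $n$. Thus variable 1 is free, and $f=\chi_{\{1\}}$ has $V(f)=1$.

For fixed $n$, let $M\to\infty$. The prediction at $\boldsymbol u$ then uses only the DoE points that match $\boldsymbol u$ on the $k$ heavy variables, provided there is one. The number of such points is binomial. Its mean tends to infinity and is at most $2^{1+\sqrt n}$. With probability $1-o(1)$, two properties hold:

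- a fraction $1/2+o(1)$ of the matching points agree with $\boldsymbol u$ on variable 1;
- each matching point differs from $\boldsymbol u$ on $n'/2\pm n^{4/5}$ variables of weight 1, by Hoeffding's inequality and a union bound.

The ratio of the total weights of agreeing and disagreeing points therefore tends in probability to $A'=(1+2\delta')^{q/2}$. The prediction error is bounded, so the risk tends to $4/(1+A')^2$. Letting $\delta'$ tend to $\delta$ proves the upper bound.

**Part ii).** Choose $k$ such that $k/n$ converges to a number in $(1-\beta,\alpha)$. Set $\theta_1=1$ and $\theta_2=\dots=\theta_k=2$, and give the other variables a weight $\eta<1/n$. Exactly $2^{n-k}+1$ vectors have $D\le1$, so variable 1 is free for large $n$. As $\eta\to0$, the prediction of $\chi_{\{1\}}$ becomes exact whenever some DoE point matches the first $k$ variables. The probability that none does is at most $\exp(-p2^{-k})=o(1)$. ∎

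For $q=2$, the limit is $\rho_\star=(1+\delta)^{-2}$. It equals $1$ for subexponential $m$, and approximately $0.8116$ for $(\alpha,\beta)=(0,1/2)$. It approaches $4/9$ as $\alpha+\beta$ increases to one, and then jumps to zero.

The next result describes the weights that minimize the risk. If a few variables explain most of the variance of $f$, then the frozen variables also explain most of it.

**Corollary 1** (Accurate weights leave little to the poll). *In the setting of Theorem 1, suppose that $\alpha=0$ and $|f|\le1$. If the weights minimize the IDW risk of $f$ up to $o(1)$, then*
$$V(f)\le\rho_\star^{-1}\min_{|S|\le\frac12\log_2p}\mathbb E\operatorname{Var}\big(f(\boldsymbol U)\mid U_j,\ j\in S\big)+o(1).$$

*Proof.* Give the variables in $S$ a weight $M\to\infty$, and the others the weight 1. Since $p=2^{o(n)}$, with probability $1-o(1)$ every DoE point differs from $\boldsymbol U$ on $(1/2+o(1))n$ variables outside $S$. The prediction is then within $o(1)$ of the plain average over the points that match $\boldsymbol U$ on $S$. Their number is binomial with mean at least $\sqrt p$. The resulting risk is therefore the expected conditional variance plus $o(1)$. Theorem 1 concludes the proof. ∎

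### 3.2 Monotone averaging rules

The next bound covers every monotone averaging rule, including IDW with an exponent that grows with $n$.

**Theorem 2** (Threshold for averaging rules).

*i) Let $p\ge2$, and let $r\ge1$ be an integer with $m<\binom{\lfloor n/2\rfloor}{r}$. For every monotone averaging rule, all weights and all $f$,*
$$R(f)\ge\max\Big\{0,\,1-6r\sqrt{\tfrac{\ln p}{n}}\Big\}^2\,V(f).$$

*ii) Fix $C>0$, and suppose that $p\to\infty$ and $\ln p=o(n)$. Let $r=\lceil C\sqrt{n/\ln p}\rceil$ and $m\ge n^r$. There are weights for which variable 1 is free and the rule $\omega_a\propto e^{-D_a}$ satisfies*
$$R(\chi_{\{1\}})\le(1-\tanh(C/2))^2+o(1).$$

*Proof.* **Part i).** The bound is trivial if $n<8r^2$, so assume otherwise. Let $i$ be free. By Lemma 1, fewer than $\lfloor n/2\rfloor$ variables have weight below $\theta_i/r$. Thus at least $n/2$ variables other than $i$ have weight at least $\theta_i/r$. Form from them $M=\lfloor n/(8r^2)\rfloor\ge n/(16r^2)$ disjoint blocks of size $4r^2$.

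For a block $I$, let $G=\sum_{j\in I}\theta_j(z_j-1/2)$ and $Y_I=-\operatorname{sign}G$. In this part, $\mathbb P$ and $\mathbb E$ refer to a uniform $\boldsymbol z$, and $\mathbb E_\pi$ to the distribution $\pi$.

Erdős's bound [11] states that a random subset sum of $s$ numbers, each at least $c$, falls in a given half-open interval of length $c$ with probability at most $s^{-1/2}$. Applying it to $r$ consecutive intervals gives, for every $t$,
$$P_t:=\mathbb P(t-\theta_i<G\le t)\le1/2 .$$

Let $h(t)=\mathbb E[Y_I\mathbf 1_{G\le t}]$. By symmetry of $G$, $h(t)=\mathbb P(G\le t)$ for $t<0$, and $h(t)=\mathbb P(G>t)$ for $t\ge0$. It follows that
$$h(t)+h(t-\theta_i)\ge P_t.\tag{5}$$
Indeed, if $t<0$ or $t\ge\theta_i$, one of the two terms is at least $P_t$. Otherwise, their sum is $1-P_t\ge P_t$.

Inequality (5) says that $\mathbb E[Y_I\psi]\ge\mathbb E[(-1)^{z_i}\psi]$ when $\psi$ is the indicator of $\{G+\theta_iz_i\le t\}$. Once the variables outside $I\cup\{i\}$ are fixed, $\pi$ is a nonnegative combination of such indicators. Hence $\mathbb E_\pi Y_I\ge L_i$.

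Let $Y$ be the sum of the $Y_I$. Under the uniform measure, its $M$ terms are independent, centered and bounded by one. Since $\pi\le p/N$, every $\lambda>0$ satisfies
$$e^{\lambda ML_i}\le\mathbb E_\pi e^{\lambda Y}\le p\,\mathbb Ee^{\lambda Y}\le p\,e^{M\lambda^2/2}.$$
Optimizing over $\lambda$ gives $L_i\le\sqrt{2\ln p/M}\le6r\sqrt{\ln p/n}$. Lemma 2 concludes this part.

**Part ii).** Let $\eta=\sqrt{\ln p/n}$. Set $\theta_1=(r+1/2)\eta\ge C$, and $\theta_j=\eta$ for $j\ge2$. At most $n^r+1$ vectors have $D\le\theta_1$, so variable 1 is free. For uniform $\boldsymbol z$ and $w=e^{-D(\boldsymbol z)}$,
$$\frac{\mathbb E[(-1)^{z_1}w]}{\mathbb Ew}=\tanh\frac{\theta_1}{2},\qquad\frac{\mathbb Ew^2}{(\mathbb Ew)^2}=\prod_j\Big(1+\tanh^2\frac{\theta_j}{2}\Big)\le2p^{1/4}=o(p).$$
Apply Chebyshev's inequality to the numerator and the denominator of the prediction. This shows that $\chi_{\{1\}}(\boldsymbol u)\hat f(\boldsymbol u)-\tanh(\theta_1/2)\to0$ in probability. The error is bounded, so the risk bound follows. ∎

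When $p\to\infty$ and $\ln p=o(n)$, explaining a fixed fraction of the pollable variance thus requires $\ln m=\Omega(\sqrt{n/\ln p}\,\ln n)$, and this order is attained. For designs of polynomial size, no monotone averaging rule achieves it with a poll of polynomial size.

### 3.3 Kriging

Kriging can use negative coefficients, so it needs a separate argument. With the one-hot kernel of [2] and a nugget $\sigma^2\ge0$, the prediction is
$$\hat f(\boldsymbol u)=\sum_ac_ae^{-D(\boldsymbol u\oplus\boldsymbol u_{(a)})},\qquad\boldsymbol c=K^{-1}\boldsymbol y,\qquad K=\big[e^{-D(\boldsymbol u_{(a)}\oplus\boldsymbol u_{(b)})}\big]_{a,b}+\sigma^2I,$$
where $y_a=f(\boldsymbol u_{(a)})$. Let $\mathcal S_k$ be the family of sets containing at least $k$ free variables, and let $V_k(f)=\sum_{S\in\mathcal S_k}f_S^2$.

**Theorem 3** (Threshold for kriging). *Fix $k\ge1$. Suppose that $p\to\infty$ and $p(\ln p/n)^{k/2}\to0$.*

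*i) Suppose that $\ln m=o(np^{-1/k})$. With probability $1-o(1)$ over the DoE, simultaneously for all weights, all nuggets and all $f$ with $|f|\le1$,*
$$\|f-\hat f\|\ge\sqrt{V_k(f)}-o(1).$$

*ii) Fix $C>0$. Let $s=\lceil Cnp^{-1/k}\rceil$, $m\ge n^s+k$ and $|S|=k$. For large $n$, there are weights for which all variables of $S$ are free and kriging with $\sigma^2=1$ has $R(\chi_S)\le7(4/C)^k$.*

*Proof.* The kernel has the expansion
$$e^{-D(\boldsymbol u\oplus\boldsymbol v)}=\sum_S\lambda_S\chi_S(\boldsymbol u)\chi_S(\boldsymbol v),\qquad\lambda_S=\prod_{j\in S}\frac{1-e^{-\theta_j}}2\prod_{j\notin S}\frac{1+e^{-\theta_j}}2 .$$
Thus $\lambda_S=\lambda_\emptyset\prod_{j\in S}\tanh(\theta_j/2)$. Let $\boldsymbol\chi_S\in\mathbb R^p$ list the values of $\chi_S$ on the DoE.

**Part i).** Fix $k$ disjoint blocks of $n_0=\lfloor n/k\rfloor$ variables. By Hoeffding's inequality, with probability at least $1-k/p$, every block $I$ and all $a\ne b$ satisfy
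$$\Big|\sum_{j\in I}(-1)^{u_{(a),j}+u_{(b),j}}\Big|\le\sqrt{6n\ln p}.$$
The rest of the argument is deterministic on this event.

Let $\theta_\star$ be the largest weight of a free variable. Set $t=\tanh(\theta_\star/2)$ and $r=\lfloor\log_2m\rfloor+1$. Every $S\in\mathcal S_k$ has $\lambda_S\le\lambda_\emptyset t^k$.

By Lemma 1, fewer than $r$ variables have weight below $\theta_\star/r$. Delete them from the blocks, and let $\mathcal T$ be the family of sets formed by one remaining variable from each block. Then $|\mathcal T|\ge(n_0-r)^k$. By concavity of $\tanh$, every $S\in\mathcal T$ has $\lambda_S\ge\lambda_\emptyset(t/r)^k$.

The matrix $\sum_{S\in\mathcal T}\boldsymbol\chi_S\boldsymbol\chi_S^\top$ has diagonal entries $|\mathcal T|$. Its other entries factor over the blocks, and are at most $(\sqrt{6n\ln p}+r)^k=o(n^k/p)$ in absolute value. For large $n$, Gershgorin's theorem therefore gives
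$$K\succeq\tfrac12\lambda_\emptyset(t/r)^k(n_0-r)^k\,I .$$

The Walsh coefficients of the prediction are $\hat f_S=\lambda_S\boldsymbol\chi_S^\top\boldsymbol c$. Consequently,
$$\sum_{S\in\mathcal S_k}\hat f_S^{\,2}\le\lambda_\emptyset t^k\,\boldsymbol c^\top K\boldsymbol c=\lambda_\emptyset t^k\,\boldsymbol y^\top K^{-1}\boldsymbol y\le2p\Big(\frac r{n_0-r}\Big)^k=o(1).$$
Projecting $f-\hat f$ onto the span of $\{\chi_S:S\in\mathcal S_k\}$ proves the claim.

**Part ii).** Set $\theta_j=(s+1/2)/n$ for $j\in S$, and $\theta_j=1/n$ otherwise. At most $n^s+k$ vectors have $D\le(s+1/2)/n$, so the variables of $S$ are free. For large $n$, all weights are at most one, and $\lambda_S\ge e^{-1/2}(s/(4n))^k$.

Theorem 1 of [13], for noiseless data, a kernel bounded by one and regularization parameter $1/p$, bounds the risk by $4\|f\|_{\mathcal H}^2/p$. Here $\mathcal H$ is the reproducing kernel Hilbert space, and this regularization corresponds to $\sigma^2=1$. Since $\|\chi_S\|^2_{\mathcal H}=1/\lambda_S$, the bound follows. ∎

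Part i) is uniform in the weights, so it applies to weights fitted by maximum likelihood. For example, let $p=\Theta(n)$ and $\ln m=o(n^{2/3})$, and let $f=\chi_S$ with $|S|=3$. Either the fitted model is asymptotically no better than predicting zero, or the poll never changes one of the three variables.

## 4 A hard problem for the reference instance

The reference instance fits its weights by empirical cross-validation, and their number may exceed the size of the DoE. Theorem 1 alone does not exclude that overfitted weights keep every variable free. This section excludes it on an explicit problem.

### 4.1 Problem and implementation details

Fix $\ell\ge2$, $q>0$ and $\Gamma>1$. The first variable is $u_1\in\{-1,+1\}$, and $u_2,\dots,u_n$ take categories in $\{1,\dots,\ell\}$. Define
$$f(\boldsymbol x)=u_1+\Big(\frac1\Gamma+\Gamma(1+u_1)\Big)\mu(\boldsymbol u)+g(\boldsymbol x^{\rm qnt}),\qquad\mu(\boldsymbol u)=\frac1{n-1}\sum_{j=2}^n\frac{2u_j-\ell-1}{\ell-1},\tag{6}$$
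where $g$ is any function with values in $[0,1/\Gamma]$ and minimum zero. The optimal value is $f_\star=1-2\Gamma-1/\Gamma$, attained at $\boldsymbol u_\star=(+1,1,\dots,1)$.

Every other categorical component can be improved by changing one variable. If $u_j\ne1$ for some $j\ge2$, setting $u_j=1$ decreases $f$. Otherwise $\mu=-1$, and changing $u_1$ to $+1$ decreases $f$ by $2\Gamma-2$. Hence, with the Hamming distance and $m=(\ell-1)(n-1)+1$, every local minimum has the component $\boldsymbol u_\star$.

The algorithmic setting is as follows.

- **Distance.** The squared distance $D(a,b)$ between DoE points $a$ and $b$ is the sum of (1) and a fixed nonnegative function $D^{\rm qnt}$ of their quantitative components. The sum of the two weights of variable 1 is denoted $\theta_1$.
- **Cross-validation.** The DoE is split into three fixed folds, each of size at least $\lfloor p/3\rfloor$. Each point is predicted by IDW from the other two folds. The root mean square error is $\mathrm{CV}(\boldsymbol\theta)$.
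- **Design.** The categorical columns of the DoE are independent of one another and of the quantitative components. Each has either independent uniform entries, or is a Latin hypercube column cut into equal bins.

A binned Latin hypercube column is exchangeable, and its category counts are within two of their mean. By Stirling's formula, for large $p$, it takes any given value with probability at most $p^\ell$ times the probability under independent sampling. Bounds for independent sampling therefore transfer at the cost of a factor $p^\ell$ for each column involved.

### 4.2 Results for the cross-validated distance

**Theorem 4** (Failure of the reference instance). *Let $\gamma=(20\ell)^{-q/2}$, and fix $\Gamma\ge100/\gamma$ and $\beta<1$. Consider Problem (6), with $p\ge(\ln n)^3$ and $\ln p=o(n)$. With probability $1-o(1)$, variable 1 is frozen for every $m\le N^\beta$ and every $\boldsymbol\theta$ such that $\mathrm{CV}(\boldsymbol\theta)\le\inf\mathrm{CV}+\gamma/20$.*

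*On the same event, let $f_0$ be the best value in the DoE. With such $m$ and $\boldsymbol\theta$, every point $\boldsymbol x$ evaluated by the reference instance satisfies*
$$f_0-f(\boldsymbol x)\le\frac{2}{\Gamma^2}\,(f_0-f_\star),$$
*whatever the extended poll trigger and the number of iterations.*

*Proof.* **Step 1: values on the DoE.** Each categorical component in the DoE is uniform. By Hoeffding's inequality, with probability at least $1-2/p$, all of them satisfy $|\mu|\le2\sqrt{\ln p/(n-1)}=o(1)$. For large $n$, this gives
$$|f(\boldsymbol x_{(a)})-u_{(a),1}|\le2/\Gamma\qquad\text{for all }a.\tag{7}$$
With probability $1-o(1)$, both signs of $u_1$ also occur in each fold. The best DoE point then has $u_1=-1$. Moreover, as $\theta_1\to\infty$, each point is predicted only from points of its own sign. Hence $\inf\mathrm{CV}\le4/\Gamma$.

**Step 2: most points are well separated.** Set
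$$k=\lceil8\ell^2\ln p\rceil,\qquad\nu=\lceil8\ell^2\ln(n\ell p^\ell)\rceil .$$
A *marked set* is a set $A\subseteq\{2,\dots,n\}$ with one chosen category for each of its variables. Two points are *separated* at $j\in A$ if exactly one of them takes the chosen category. The *graph* of the marked set joins two DoE points when they are separated at fewer than $|A|/(2\ell)$ variables.

Fix a marked set of size $t\ge k$, and a forest with $\nu$ edges on the DoE indices. Under independent sampling, reveal the points from the roots of the forest outward. Given its parent, a point is separated from it at each variable independently, with probability at least $1/\ell$. By Hoeffding's inequality, the graph contains the forest with probability at most $e^{-\nu t/(2\ell^2)}$.

For either type of design, a union bound over marked sets of size $t$ and over forests gives the probability bound
$$(n\ell p^\ell)^t\,p^{2\nu}\,e^{-\nu t/(2\ell^2)}\le e^{-\nu t/(8\ell^2)}\le n^{-t}.$$
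Sum over $t\ge k$. With probability $1-o(1)$, none of these graphs contains a forest with $\nu$ edges. Each of them then has fewer than $2\nu$ non-isolated vertices.

**Step 3: reduction to few parameters.** Take any $\boldsymbol\theta$. Mark a heaviest category of each variable $j\ge2$, and sort the marked weights as $\vartheta_1\ge\dots\ge\vartheta_{n-1}$. Set $\vartheta_n=0$. Let $A_t$ be the marked set of the first $t$ variables in this order, and define
$$W=k\vartheta_k+\sum_{t>k}\vartheta_t=\sum_{t=k}^{n-1}t(\vartheta_t-\vartheta_{t+1}).$$

Call a DoE point *regular* if it is isolated in the graphs of $A_k,A_{2k},A_{4k},\dots$, for all such indices up to $n-1$. By Step 2, only $O(\nu\ln n)=o(p)$ points are not regular.

Let $a$ be regular and $b\ne a$. For every $t\ge k$, these points are separated at no fewer than $t/(4\ell)$ variables of $A_t$. Each separation contributes at least the marked weight to (1). Summation by parts gives $D(a,b)\ge W/(4\ell)$.

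Let $D^*(a,b)$ be the sum of $W$, of $D^{\rm qnt}$, and of the terms of (1) with $j\in A_k$. The terms with $j\notin A_k\cup\{1\}$ sum to at most $2W$. If $\theta_1\le2W$, it follows that
$$\frac{D^*(a,b)}{5\ell}\le D(a,b)\le4D^*(a,b).$$
In that case, each normalized IDW coefficient at a regular point is at least $\gamma$ times the coefficient computed from $D^*$.

**Step 4: no overfitting.** Let $F$ be the first fold. For $a\in F$ and $b\notin F$, define
$$w_{ab}=\Big(\frac{\min_{b'\notin F}D^*(a,b')}{D^*(a,b)}\Big)^{q/2},\qquad\tilde w_{ab}=\frac{\lfloor pw_{ab}\rfloor}{p}.$$
Then $\sum_b\tilde w_{ab}\ge\max\{1,\sum_bw_{ab}-1\}\ge\frac12\sum_bw_{ab}$. After normalization, each $\tilde w_{ab}$ is therefore at most twice the corresponding $w_{ab}$.

Condition on the whole DoE except the column of variable 1. For a given set of variables $A_k$, the values $D^*(a,b)$ are affine functions of $k\ell+1$ parameters, namely $W$ and the weights of these variables. The array $\tilde w$ is determined by the signs of the at most $p^4$ affine functions
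$$D^*(a,b')-(h/p)^{2/q}D^*(a,b),\qquad h\in\{1,\dots,p\}.$$
A family of $M$ affine functions on $\mathbb R^d$ has at most $(2M+1)^d$ sign patterns. As $\boldsymbol\theta$ varies, the number of arrays is thus at most
$$n^k(2p^4+1)^{k\ell+1}=e^{O(\ln p\,\ln(np))}=e^{o(p)}.$$

Say that an array *misleads* $a\in F$ if at least half of $\sum_b\tilde w_{ab}$ lies on points whose first variable is opposite to that of $a$. Fix an array and the signs outside $F$. Under independent sampling, the points of $F$ are misled independently, each with probability at least $1/2$. Fewer than $|F|/4$ are misled with probability at most $e^{-|F|/8}$. A union bound, including the factor $p^\ell$, shows that with probability $1-o(1)$ every array misleads at least $|F|/4$ points.

Suppose now that $\theta_1\le2W$. For large $n$, at least $p/16$ points are both regular and misled. At each of them, the actual IDW model puts total weight at least $\gamma/4$ on the opposite sign. By (7), its error there is at least $\gamma/2-4/\Gamma$. Since $\Gamma\ge100/\gamma$,
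$$\mathrm{CV}(\boldsymbol\theta)\ge\frac\gamma8-\frac1\Gamma>\frac4\Gamma+\frac\gamma{20}\ge\inf\mathrm{CV}+\frac\gamma{20}.$$

**Step 5: conclusion.** By Step 4, every $\boldsymbol\theta$ in the statement satisfies $\theta_1>2W$. Consider any $\boldsymbol u$. The $\ell^{n-1-k}$ components that agree with it on $A_k\cup\{1\}$ are strictly closer to it than any component with the opposite first variable. Since $k=o(n)$, their number exceeds $N^\beta$ for large $n$. Variable 1 is therefore frozen.

The first incumbent has $u_1=-1$. By Section 1.3, so does every point evaluated after the DoE. Together with (7), this shows that all evaluated points satisfy $f\ge-1-1/\Gamma$. Since $f_0\le-1+2/\Gamma$, the decrease obtained is at most $3/\Gamma$. On the other hand, $f_0-f_\star\ge2\Gamma-2$, and $3/\Gamma\le2(2\Gamma-2)/\Gamma^2$. ∎

With a fixed number of quantitative variables, the settings of [1] give $p=\Theta(n)$ and $m=\sqrt N$, which Theorem 4 covers. A stronger type of local minimum would not exclude the failure. A minimizer of (6) over $\{u_1=-1\}$ is already a local minimum of the strongest type in [1], namely [cat–int–cont], for the learned neighborhoods.

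## 5 Discussion

The results limit what can be gained by tuning a one-hot distance for prediction. With binary variables, a uniform design and IDW with a fixed exponent, an arbitrarily accurate model of the pollable variance requires $pm\ge N^{1-o(1)}$. The rule $m=\sqrt N$ then calls for a DoE of size $N^{1/2-o(1)}$. Other averaging rules lower the required number of neighbors, but it remains superpolynomial on designs of polynomial size. The same holds for three-way interactions in kriging on designs of linear size.

These bounds do not contradict the convergence analysis of [1], which is relative to the neighborhoods. Nor do they contradict its experiments, which have at most three categorical variables.

Several cases remain open. Theorem 1 does not treat the line $\alpha+\beta=1$, or variables with more than two categories. Theorem 4 does not cover distances refitted during the run, searches that change categories, or the Wasserstein distances of [3].

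A simple safeguard is to poll all changes of a single variable in addition to the learned neighborhood. If variable $j$ has $\ell_j$ categories, this costs at most $\sum_j(\ell_j-1)$ extra evaluations per poll. It leaves no variable frozen, and removes the spurious categorical local minima of Problem (6).
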